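# ALL LIMIT LAWS OF AN URN SCHEME AT A ROOT OF POWER ORDER AND THE CRITICAL HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

**Key Words:** generalized urn scheme, conditional limit theorems, Möbius inversion, Farey fractions.

## ABSTRACT

Let $X_n$ be the proportion of black balls in a generalized urn scheme with urn function $f$. Suppose that, near an interior root $\theta$, the difference $x-f(x)$ lies between two positive multiples of $\operatorname{sgn}(x-\theta)|x-\theta|^\gamma$. Here $0<\gamma\le1$, and both multiples exceed $1/2$ if $\gamma=1$. We find all distributions which can be the limit of $n^{1/(1+\gamma)}(X_n-\theta)$ given $X_n\to\theta$. They form an infinite-dimensional family, described by two inequalities for a Möbius transform.

The limits obtained by Kaniovski and Pflug belong to a two-parameter subfamily. We show that the boundary between the two families is the Hölder exponent $h=\gamma/(2+2\gamma)$, which is $1/4$ at the usual rate $\sqrt n$. If the modulus of continuity of $f$ is $o(\delta^h)$, any limit belongs to the subfamily. An example with $\theta=1/2$ shows that this fails for $O(\delta^h)$. If $\delta^h$ is multiplied by a factor growing to infinity, however slowly, the whole family occurs.

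## 1 MOTIVATION AND STATEMENT OF THE PROBLEM

Think of two technologies sharing a growing market, as in the model of Kaniovski and Pflug [9]. Each new customer buys the first one with a probability which depends, through prices, on its current share. Suppose the share settles at a level $\theta$. Suppose also that we know the feedback near $\theta$ up to a bounded factor, but know nothing about the fine structure of the pricing rule. What can the distribution of the fluctuations around $\theta$ be?

In the language of urns, let $K_n$ be the number of black balls at the moment when there are $n$ balls in total, and let $X_n=K_n/n$. The next ball is black with probability $f(X_n)$, where $f:[0,1]\to[0,1]$. With $g(x)=x-f(x)$ one has the Robbins–Monro recursion

$$X_{n+1}=X_n-\frac{g(X_n)-\eta_n}{n+1},\qquad \eta_n=K_{n+1}-K_n-f(X_n). \tag{1.1}$$

If $f$ is continuous, $X_n$ converges almost surely to a root of $g$ [6].

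Fix $\theta\in(0,1)$ and $\gamma\in(0,1]$. Write $[y]^\gamma=\operatorname{sgn}(y)|y|^\gamma$ and

$$\beta=\frac1{1+\gamma},\qquad \lambda=1-\beta=\gamma\beta,\qquad h=\frac\lambda2,\qquad \sigma^2=\theta(1-\theta),\qquad U_n=n^\beta(X_n-\theta).$$

Put $\kappa=1/2$ if $\gamma=1$, and $\kappa=0$ otherwise. With a bounded measurable function $a$ such that $\inf a>\kappa$ we associate the probability density

$$\rho_a(u)=\text{const}\cdot\exp\Big\{-\frac{2W_a(u)-\kappa u^2}{\sigma^2}\Big\},\qquad W_a(u)=\int_0^u a(v)[v]^\gamma\,dv. \tag{1.2}$$

If $a$ equals a constant $\alpha_+$ on $(0,\infty)$ and a constant $\alpha_-$ on $(-\infty,0)$, we call $\rho_a$ a *KP density*.

The known limit theorems lead to KP densities. They assume that

$$g(x)\sim\alpha_\pm[x-\theta]^\gamma\quad\text{as }x\to\theta\pm. \tag{1.3}$$

For $\gamma=1$ and $\alpha_+=\alpha_->1/2$ this is classical asymptotic normality [3]; see [12, 14] for later treatments of urns and related walks. Unequal slopes were studied in [8, 11]. Kaniovski and Pflug [9] treated $1/2<\gamma<1$, with a power bound on the remainder in (1.3). Error bounds for the Robbins–Monro procedure covering all $\gamma\le1$ are given in [17]. Renlund [14, Remark 5] points out the case where $g(X_n)/(X_n-\theta)$ has no limit and leaves it untreated.

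We keep only the order of magnitude in (1.3). Fix $\kappa<c_0<c_1$. Our standing assumption is the following.

**Condition A.** One has $P\{X_n\to\theta\}>0$, and in a neighborhood of $\theta$

$$g(x)=A(x)[x-\theta]^\gamma,\qquad c_0\le A(x)\le c_1. \tag{1.4}$$

We set $A=c_0$ at $\theta$ and outside this neighborhood. A *limit distribution* always means a weak limit of the whole sequence $U_n$ under $P^*=P\{\,\cdot\mid X_n\to\theta\}$.

In this paper we determine how far the list of limits in [9] can be enlarged under Condition A, and how irregular $f$ must be to enlarge it. New limits exist because the denominator of $X_n$ carries information about $n$. A fixed continuous urn function can therefore imitate a rule which depends on time. The imitation is imperfect, since $f$ cannot distinguish the composition $(n,k)$ from $(dn,dk)$. This turns out to be the only obstruction.

The weights $6/(\pi^2d^2)$ which appear below are the frequencies of the values of a greatest common divisor. They were found along Bernoulli walks in [1] and along the classical Pólya urn in [4]. In those models divisibility does not influence the dynamics.

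Section 2 reduces the problem to a deterministic one. Section 3 describes all limits, and Section 4 finds the critical smoothness. The letter $C$ denotes positive constants which may change from line to line, and $\chi$ denotes an indicator.

## 2 A LIMIT THEOREM FOR OSCILLATING URN FUNCTIONS

We need three lemmas. While $X_n$ is near $\theta$, relation (1.1) reads

$$U_{n+1}=U_n+n^{-2\lambda}b_n+(n+1)^{-\lambda}\eta_n,\qquad b_n=\kappa_nU_n-(1+1/n)^{-\lambda}A(X_n)[U_n]^\gamma. \tag{2.1}$$

Here $\kappa_n=n^{2\lambda}((1+1/n)^\beta-1)$, so $0\le\kappa_n\le\beta n^{2\lambda-1}$ and $\kappa_n\to\kappa$.

**Lemma 2.1.** Under Condition A the sequence $U_n$ is tight under $P^*$.

**Proof.** We have $\kappa_n|U_n|\le\beta|X_n-\theta|^{1-\gamma}|U_n|^\gamma$. Since $c_0>\kappa$, there are $\varepsilon,c>0$ such that, for large $n$ and $|X_n-\theta|\le\varepsilon$,

$$b_n=-a_n[U_n]^\gamma\quad\text{with } c\le a_n\le c_1.$$

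By Hoeffding's lemma,

$$E(\cosh U_{n+1}\mid X_n)\le\cosh(U_n+n^{-2\lambda}b_n)\exp(n^{-2\lambda}/8).$$

Take $M\ge2$ with $cM^\gamma\ge6$. The slope of $\ln\cosh$ exceeds $1/2$ on $[1,\infty)$. So for $|U_n|\ge M$ and large $n$ the right side is at most $(1-n^{-2\lambda})\cosh U_n$. For $|U_n|\le M$ it is $\cosh U_n+O(n^{-2\lambda})$. Hence, for large $N$, the numbers

$$y_n=E\big(\cosh U_n\cdot\chi\{|X_i-\theta|\le\varepsilon,\ N\le i<n\}\big)$$

satisfy $y_{n+1}\le(1-n^{-2\lambda})y_n+Cn^{-2\lambda}$, and are therefore bounded. Finally, $P^*\{|X_i-\theta|\le\varepsilon\text{ for all }i\ge N\}\to1$ as $N\to\infty$. The lemma is proved.

Put $t_n=\sum_{i<n}i^{-2\lambda}$ and $u_{n,k}=n^\beta(k/n-\theta)$ for $k\in\mathbf Z$. Given $N$, the *cell* $(n,k)$, $n\ge N$, is

$$[t_n-t_N,\ t_{n+1}-t_N)\times[u_{n,k},\ u_{n,k+1}).$$

Its sides are $n^{-2\lambda}$ and $n^{-\lambda}$. Let $A_N(t,u)=A(k/n)$ on this cell, and let $U^N(t)=U_n$ for $t_n\le t_N+t<t_{n+1}$. Weak convergence of bounded functions of $(t,u)$ will mean weak-$*$ convergence in $L^\infty$.

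The next two lemmas adapt to the lattice the classical principle that a nondegenerate diffusion depends continuously on its drift in this topology (compare [16, Chapter 11]).

**Lemma 2.2.** Under $\tilde P_N$ let the increments $K_{n+1}-K_n$, $n\ge N$, be independent Bernoulli variables with mean $\theta$, independent of $K_N$. Let the functions $e_N$ be constant on cells, vanish outside $[0,T]\times[-M,M]$, and satisfy $|e_N|\le L$. If $e_N\to e$ weakly along a subsequence, then along it

$$\limsup\tilde E_N\Big(\int_0^Te_N(t,U^N(t))\,dt\Big)^2\le C(T,L,\theta)\,\|e\|_{L^2}.$$

**Proof.** The integral equals $\sum z_n$, where $z_n=n^{-2\lambda}e_N(t_n-t_N,U_n)$. We have $\sum|z_n|\le LT$ and

$$\Big(\sum z_n\Big)^2\le2\sum_nz_n\sum_{m\ge n}z_m.$$

So it suffices to bound $|\tilde E_N(\sum_{m\ge n}z_m\mid K_n)|$ uniformly over starting points $(t_n-t_N,U_n)$ in the rectangle. By compactness we may assume that these points converge to some $(s,v)$.

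The conditional expectation is $\iint e_Np_N$. Here $p_N=m^\lambda\tilde P_N\{K_m=k\mid K_n\}$ on the cell $(m,k)$ for $m\ge n$, and $p_N=0$ at earlier times. By the de Moivre–Laplace local theorem, $p_N$ converges for $t>s$ to the transition density $p$ from $(s,v)$ of the Gaussian diffusion $dV=-\kappa V\,dt+\sigma\,dB$. By Scheffé's lemma it converges in $L^1([0,T]\times\mathbf R)$. Thus $\iint e_Np_N\to\iint ep$. Since $\int p^2du\le C(t-s)^{-1/2}$, the Cauchy–Schwarz inequality completes the proof.

**Lemma 2.3.** Let Condition A hold, and let $A_N\to a(t,u)$ weakly along a subsequence. Along it the processes $U^N$ are tight under $P^*$, and every limit $V$ is a weak solution of

$$dV=b(t,V)\,dt+\sigma\,dB,\qquad b(t,u)=\kappa u-a(t,u)[u]^\gamma. \tag{2.2}$$

**Proof.** Let $P_N$ have density $P\{X_n\to\theta\mid X_i,\ i\le N\}/P\{X_n\to\theta\}$ with respect to $P$. By martingale convergence $P_N\to P^*$ in total variation. Under $P_N$ the process after time $N$ still follows the urn dynamics. We work under $P_N$.

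The initial values $U_N$ are tight, and $|b_n|\le C(1+|U_n|)$. The inequalities of Doob and Gronwall show that $\sup_{t\le T}|U^N(t)|$ is tight. In particular, with probability tending to one, (2.1) applies throughout this time interval. By the functional central limit theorem for martingales [2, Theorem 7.1.4], the noise term in (2.1) converges to $\sigma B$. The drift terms are tight with locally Lipschitz limits.

Pass to a joint limit $(V,B)$. The martingale property survives by boundedness in $L^2$, so $B$ is a Brownian motion in the joint filtration. The derivative of $V-\sigma B$ is bounded by $C(1+|V|)$. By Girsanov's theorem and localization, $(t,V(t))$ spends zero time in any set of plane measure zero.

It remains to identify the drift. Take continuous functions $a_r(t,u)\in[c_0,c_1]$ with $a_r\to a$ almost everywhere. While $|U_n|\le M$ one has $|f(X_n)-\theta|\le Cn^{-\lambda}$. Stop the path at a fixed time $t$ or on leaving $[-M,M]$. Its likelihood ratio with respect to $\tilde P_N$, with the same law of $K_N$, has second moment at most

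$$\prod_{t_N\le t_n\le t_N+t}(1+Cn^{-2\lambda})=O(1).$$

Apply Lemma 2.2 to

$$e_N=\big(A(k/n)-a_r(t_n-t_N,u_{n,k})\big)[u_{n,k}]^\gamma$$

on the cells with $t_n-t_N\le t$ and $|u_{n,k}|\le M$, and $e_N=0$ elsewhere. Its weak limit has $L^2$ norm tending to zero as $r\to\infty$. By the Cauchy–Schwarz inequality, and since $M$ is arbitrary, replacing $A(X_n)$ by $a_r$ changes the drift term up to time $t$ by a quantity which tends to zero in probability as $N\to\infty$ and then $r\to\infty$.

After the replacement the drift term converges to $\int_0^t(\kappa V-a_r(s,V)[V]^\gamma)\,ds$. Let $r\to\infty$, using dominated convergence and the remark on null sets. The lemma is proved.

For a bounded interval $I$ set

$$R_n(I)=n^{-\lambda}\sum_{k:\ u_{n,k}\in I}A(k/n).$$

**Theorem 2.1.** Under Condition A, a limit distribution exists if and only if there is a measurable $a:\mathbf R\to[c_0,c_1]$ such that

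$$\lim_{N\to\infty}\frac1{TN^{2\lambda}}\sum_{N\le n<N+TN^{2\lambda}}R_n(I)=\int_Ia(u)\,du \tag{2.3}$$

for all $T>0$ and all bounded intervals $I$. Its density is then $\rho_a$.

The length $N^{2\lambda}$ is the time in which the process forgets its position. Condition (2.3) concerns only the fractions which the urn can visit during such a time.

**Proof.** On the block in (2.3) the weights $n^{-2\lambda}$ vary by a factor $1+O(T)$. Cutting blocks into shorter ones shows that (2.3) is equivalent to weak convergence of $A_N(t,u)$ to $a(u)$.

Suppose that a limit distribution exists, and let $a(t,u)$ be a weak limit point of $A_N$. Lemma 2.3 gives a solution of (2.2) which has this distribution at every time. Since null sets carry no occupation time, the distribution has a density $\rho$. Itô's formula shows that, for almost every $t$,

$$\tfrac12\sigma^2\rho'-b(t,\cdot)\rho=J(t)$$

in the sense of distributions, where $J(t)$ does not depend on $u$.

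Test this identity against $F(u/r)/r$, where $F$ is smooth, compactly supported and has integral one. Since $|b|\le C(1+|u|)$, dominated convergence as $r\to\infty$ gives $J(t)=0$. Hence $\rho=\rho_{a(t,\cdot)}$ for almost every $t$. So $a$ does not depend on $t$ and is determined by $\rho$. By weak compactness the whole sequence $A_N$ converges to it.

Conversely, assume (2.3). Equation (2.2) is then time-homogeneous, with measurable drift of linear growth, and its solution is unique in law [10, Section 5.5]. It is a regular diffusion whose scale function maps onto $\mathbf R$ and whose speed density is proportional to $\rho_a$. For such a diffusion the transition law $P_T(v,\cdot)$ converges to $\rho_a\,du$ as $T\to\infty$, for each $v$ [7, Chapter 23]. The convergence of $P_T(v,(-\infty,y])$ is locally uniform in $v$, because this function is monotone in $v$.

Let $\mathcal L$ be the set of limit points of the laws of $U_n$. It is tight by Lemma 2.1. Starting Lemma 2.3 a time $T$ earlier shows that each member of $\mathcal L$ equals $\nu P_T$ for some $\nu\in\mathcal L$. Letting $T\to\infty$ identifies it with $\rho_a\,du$. The theorem is proved.

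**Remark 2.1.** Relation (1.3) implies (2.3). So, for urns, the conclusion of [9] holds for all $0<\gamma<1$ with no bound on the remainder.

## 3 THE SET OF ALL LIMIT DISTRIBUTIONS

Let $\mu$, $\varphi$ and $\tau$ denote the Möbius function, Euler's function and the number of divisors. We use the standard estimates $\tau(n)=n^{o(1)}$ and $\sum_{q\le x}\varphi(q)/q=6x/\pi^2+O(\ln x)$; see [5].

For bounded measurable functions define

$$\mathcal M\psi(u)=\frac6{\pi^2}\sum_{d\ge1}\frac{\psi(d^{-\beta}u)}{d^2},\qquad \mathcal M^{-1}a(u)=\frac{\pi^2}6\sum_{d\ge1}\frac{\mu(d)\,a(d^{-\beta}u)}{d^2}.$$

These maps preserve constants and, by Möbius inversion, are inverse to each other.

**Theorem 3.1.**

1. Under Condition A, every limit distribution has a density $\rho_a$ with
$$c_0\le\mathcal M^{-1}a\le c_1\quad\text{almost everywhere.} \tag{3.1}$$

2. Let a bounded measurable $a$ satisfy (3.1). Let $\ell:(0,1]\to[1,\infty)$ be nonincreasing with $\ell(0+)=\infty$. Then there is a continuous urn function $f$ such that:

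   (a) $f$ satisfies (1.4), is infinitely differentiable off $\theta$, and has no other fixed point;

   (b) $|f(x)-f(y)|\le C|x-y|^h\,\ell(|x-y|)$ for $x\ne y$;

   (c) for every initial composition, $X_n\to\theta$ almost surely and $U_n$ has the limit density $\rho_a$.

Thus the limits correspond one to one to measurable functions $\psi:\mathbf R\to[c_0,c_1]$, taken up to null sets, through $a=\mathcal M\psi$. For example, if $\psi=c_0$ on $[-1,1]$ and $\psi=c_1$ elsewhere, then

$$a(u)=c_0+(c_1-c_0)\frac6{\pi^2}\sum_{d<|u|^{1+\gamma}}d^{-2}.$$

**Proof.** Let $R_n^*(I)$ be the sum defining $R_n(I)$, restricted to $\gcd(k,n)=1$. Since $u_{dq,dp}=d^\beta u_{q,p}$,

$$R_n(I)=\sum_{d\mid n}d^{-\lambda}R^*_{n/d}(d^{-\beta}I),\qquad R_n^*(I)=\sum_{d\mid n}\mu(d)d^{-\lambda}R_{n/d}(d^{-\beta}I). \tag{3.2}$$

In both sums the term with index $d$ is at most $c_1(|I|/d+n^{-\lambda})$ in absolute value. Average over $n\in\mathcal B$, where $\mathcal B$ is either $\{1,\dots,N\}$ or the block in (2.3). The terms with $d>D$ contribute at most

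$$c_1|I|\Big(\frac1D+\frac{C\ln N}{|\mathcal B|}\Big)+\frac{c_1}{|\mathcal B|}\sum_{n\in\mathcal B}\tau(n)n^{-\lambda}=\frac{c_1|I|}D+o(1).$$

So limits of such averages may be computed term by term.

*Part 1.* Relation (2.3) implies

$$\frac1N\sum_{n\le N}R_n(I)\to\int_Ia. \tag{3.3}$$

By (3.2), and since $1+\lambda+\beta=2$,

$$\frac1N\sum_{n\le N}R_n^*(I)\to\sum_{d\ge1}\mu(d)d^{-1-\lambda}\int_{d^{-\beta}I}a=\frac6{\pi^2}\int_I\mathcal M^{-1}a.$$

The left side is monotone in $A$. For $A\equiv c_i$ the same calculation gives the limit $6c_i|I|/\pi^2$. So the mean of $\mathcal M^{-1}a$ over every interval lies in $[c_0,c_1]$, which is (3.1).

*Part 2: the construction.* Put $\psi=\mathcal M^{-1}a$, and let $\psi_q(u)$ be the mean of $\psi$ over $[u,u+q^{-\lambda/2}]$. Choose $m_j\to\infty$ with $1\le m_j\le m_{j+1}\le2m_j$ and $m_j^\gamma\le\ell(2^{-j})$. Set

$$Z_j=\{x:\ 2^{-j-1}<|x-\theta|\le2^{-j}\},\qquad Q_j=(2^jm_j)^{1+\gamma}.$$

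Call a reduced fraction $p/q\in Z_j$ a *node* if $q\le Q_j$. The nodes accumulate only at $\theta$. For large $j$ each half of $Z_j$ contains nodes. Hence a gap between consecutive nodes which meets $Z_j$ has length at least $Q_{j+1}^{-2}\ge Q_j^{-2}/256$.

At the nodes define

$$A(p/q)=\psi_q(u_{q,p}).$$

Between consecutive nodes interpolate by rescaling one fixed smooth monotone function which is constant near both ends. Then $c_0\le A\le c_1$, the function $A$ is smooth off $\theta$, and

$$|A'|\le CQ_j^2\quad\text{on }Z_j. \tag{3.4}$$

Define $f$ near $\theta$ by (1.4), and join it to the constant $\theta$ by a smooth convex combination inside a small neighborhood. Then $0<f<1$, property (a) holds, and $X_n\to\theta$ almost surely by [6].

*The modulus of continuity.* Let $x\in Z_j$ with $j$ large, let $|y-\theta|\le|x-\theta|$, and put $\delta=|x-y|$. If $\delta\ge2^{-j-2}$, then $|g(x)-g(y)|\le2c_12^{-j\gamma}\le C\delta^\gamma$. Otherwise the segment between $x$ and $y$ lies in $Z_j\cup Z_{j+1}$. Since $Q_j^{2h}=(2^jm_j)^\gamma$, inequality (3.4) gives

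$$|g(x)-g(y)|\le C2^{-j\gamma}\min(1,Q_j^2\delta)+c_1\delta^\gamma\le Cm_j^\gamma\delta^h+c_1\delta^\gamma. \tag{3.5}$$

Here $m_j^\gamma\le\ell(\delta)$ and $\gamma>h$. This proves (b).

*The limit.* Fix $I\subset[-M,M]$. Let $q$ be large, and let $p/q$ be reduced with $u_{q,p}\in I$. Then $p/q\in Z_j$ with $j$ large, and $q^\beta\le M2^{j+1}\le2^jm_j$. So $p/q$ is a node, and

$$R_q^*(I)=q^{-\lambda}\sum_{e\mid q}\mu(e)\sum_{p:\ e\mid p}(\psi_q\chi_I)(u_{q,p}).$$

The inner sum runs over a grid of step $eq^{-\lambda}$, and $\psi_q\chi_I$ has total variation $O(q^{\lambda/2})$. Therefore

$$R_q^*(I)=\frac{\varphi(q)}q\int_I\psi_q+O(\tau(q)q^{-\lambda/2})=\frac{\varphi(q)}q\int_I\psi+o(1).$$

Fix $d$. Its multiples make up a fraction $1/d+o(1)$ of the block in (2.3). The mean of $\varphi(q)/q$ over the corresponding $q=n/d$ tends to $6/\pi^2$, since the block is much longer than $\ln N$. By (3.2), the left side of (2.3) equals

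$$\frac6{\pi^2}\sum_{d\ge1}d^{-1-\lambda}\int_{d^{-\beta}I}\psi=\int_I\mathcal M\psi=\int_Ia.$$

Theorem 2.1 now gives (c). The theorem is proved.

Condition (3.1) yields a simple sufficient test with a sharp constant.

**Corollary 3.1.** Let $a$ be bounded and measurable with $\inf a>\kappa$, and put

$$r=\frac{\sup a-\kappa}{\inf a-\kappa}.$$

If $r<7/3$, then $\rho_a$ is a limit density under Condition A for suitable $c_0,c_1$. For every $r>7/3$ there is a smooth $a$ with this ratio for which $\rho_a$ is not such a limit, whatever $c_0>\kappa$ and $c_1$ are.

**Proof.** We have $\sum|\mu(d)|d^{-2}=15/\pi^2$ and $\sum\mu(d)d^{-2}=6/\pi^2$. So the positive coefficients of $\mathcal M^{-1}$ add up to $7/4$, and the negative ones to $-3/4$. Thus $r<7/3$ implies $\inf\mathcal M^{-1}a>\kappa$, and Theorem 3.1 applies.

For $r>7/3$ take a smooth $a$ with $1\le a-\kappa\le r$. For $d\le D$ let $a(d^{-\beta})-\kappa$ be $1$ if $\mu(d)=1$, and $r$ if $\mu(d)=-1$. For large $D$,

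$$\mathcal M^{-1}a(1)-\kappa=\tfrac74-\tfrac34r+O(1/D)<0.$$

By continuity, (3.1) fails on an interval. The corollary is proved.

## 4 THE CRITICAL SMOOTHNESS OF THE URN FUNCTION

We now prove a matching lower bound on the irregularity needed for a new limit. Put

$$H=\limsup_{x,y\to\theta,\ x\ne y}\frac{|f(x)-f(y)|}{|x-y|^h}.$$

The tool is an estimate for averages over fractions. Let $\nu_N$ place mass $2/(N(N+1))$ at $k/n$ for every pair with $1\le n\le N$ and $k\in\mathbf Z$. For every bounded interval $I$,

$$\big|\nu_N(I)-|I|\big|\le2/N. \tag{4.1}$$

The next lemma is related to the equidistribution of short pieces of closed horocycles [15]. We give a direct proof, using Ostrowski's method of summing fractional parts in groups [13].

**Lemma 4.1.** Let $J_N$ be intervals with $N|J_N|/\ln N\to\infty$. Let $F_N$ be uniformly bounded functions on $J_N$ such that $|F_N(x)-F_N(y)|\le L(N^2|x-y|)^h$, where $0<h\le1/4$. Then, with an absolute constant $C_*$,

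$$\limsup_{N\to\infty}\frac1{|J_N|}\Big|\int_{J_N}F_N\,d\nu_N-\int_{J_N}F_N\,dx\Big|\le C_*L.$$

**Proof.** All constants $C$ in this proof are absolute. Fix $m$. By (4.1) we may shorten $J=J_N$ so that its length is a multiple of $2^m/N^2$. For $0\le i\le m$ let $\mathcal P_i$ be its partition into intervals $(z_1,z_2]$ of length $2^i/N^2$. We claim that

$$\sum_{I\in\mathcal P_i}\big|\nu_N(I)-|I|\big|\le\big(C2^{-i/3}+o(1)\big)|J|. \tag{4.2}$$

Put $Q=2^{-i/2}N$, so that $|I|=Q^{-2}$. By Dirichlet's theorem, each $x\in J$ has a reduced fraction $p/q$ with $q\le Q$ and $|x-p/q|\le1/(qQ)$. Take the least such $q=q(x)$. Let $I=(z_1,z_2]\in\mathcal P_i$ contain $x$. Then

$$|z-p/q|\le\frac2{qQ}\le\frac2{q^2}\quad\text{for }z_1\le z\le z_2. \tag{4.3}$$

With braces denoting fractional parts,

$$\tfrac12N(N+1)\big(\nu_N(I)-|I|\big)=\sum_{n\le N}\big(\{nz_1\}-\{nz_2\}\big).$$

As $n$ runs through $q$ consecutive integers, the points $nz$ modulo one lie, by (4.3), within $2/q$ of $q$ equally spaced points. Their fractional parts therefore add up to $q/2+O(1)$. So each such group contributes $O(1)$.

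Arrange the groups so that the remaining indices are $1\le n\le r$ with $r<q$. For these indices $\sum n|I|\le1$. Also, at most one pair has $k/n\in I$. Indeed, distinct fractions with denominators below $Q$ are more than $|I|$ apart. Moreover, a reduced fraction $p'/q'\in I$ with $q'<q$ satisfies $1/(qq')\le2/(qQ)$, so $2q'\ge Q>r$ and it has at most one representation. The whole sum is thus $O(N/q)$, and

$$\Big(1-\frac{\nu_N(I)}{|I|}\Big)_+\le\min\Big(1,\frac{CQ}{2^{i/2}q(x)}\Big).$$

The set of $x\in J$ with $q(x)=q$ has measure at most $2|J|/Q+6/(qQ)$. Integrate over $x$, using $\min(1,s)\le s^{2/3}$ for the first part of this measure and the bound $1$ for the second:

$$\sum_{I\in\mathcal P_i}\big(|I|-\nu_N(I)\big)_+\le\frac{2|J|}Q\sum_{q\le Q}\Big(\frac{CQ}{2^{i/2}q}\Big)^{2/3}+\frac{6(1+\ln Q)}Q\le\big(C2^{-i/3}+o(1)\big)|J|.$$

By (4.1), the total excess differs from this total deficit by at most $2/N$. This proves (4.2).

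Let $F^{(i)}$ be the function obtained by averaging $F_N$ over the intervals of $\mathcal P_i$. Then $|F_N-F^{(0)}|\le L$. The difference $F^{(i)}-F^{(i+1)}$ is constant on the intervals of $\mathcal P_i$ and is bounded by $L2^{(i+1)/4}$. By (4.2), the upper limit in the lemma is at most

$$2L+CL\sum_{i\ge0}2^{i/4-i/3}+C2^{-m/3}\sup_N\|F_N\|_\infty.$$

Let $m\to\infty$. The lemma is proved.

**Theorem 4.1.** Assume that

1. Condition A holds;
2. $U_n$ has a limit distribution, with density $\rho_a$;
3. $H<\infty$.

Then the limits

$$\alpha_\pm=\lim_{z\to0\pm}\frac{1+\gamma}{|z|^{1+\gamma}}\int_\theta^{\theta+z}g(x)\,dx \tag{4.4}$$

exist, and

$$\Big|W_a(u)-\frac{\alpha_\pm|u|^{1+\gamma}}{1+\gamma}\Big|\le C_*H|u|\qquad\text{for }\pm u>0. \tag{4.5}$$

In particular, if $H=0$, then $\rho_a$ is the KP density with parameters $\alpha_\pm$.

Inequality (4.5) bounds the Hölder constant of $f$ from below by the distance of the limit from the KP family. The equality $H=0$ holds whenever the modulus of continuity of $f$ is $o(\delta^h)$. For every $\gamma$, this includes all functions which are Hölder continuous with an exponent greater than $1/4$.

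**Proof.** We treat $u>0$; the other side is symmetric. Put

$$\Phi(z)=\int_\theta^{\theta+z}g(x)\,dx,\qquad G(y)=2\int_0^1W_a(s^\beta y)\,ds.$$

For $y>0$ and large $N$,

$$N\int_{(\theta,\,\theta+N^{-\beta}y]}g\,d\nu_N=\frac2{N+1}\sum_{n\le N}n^{-\lambda}\sum_{0<u_{n,k}\le(n/N)^\beta y}A(k/n)\,u_{n,k}^\gamma.$$

This tends to $G(y)$, by (3.3) and approximation by step functions of $(n/N,u)$.

Fix $0\le y_1<y_2$. Apply Lemma 4.1 to $J_N=\theta+N^{-\beta}(y_1,y_2]$ and $F_N=N^\lambda g$. These functions are bounded by (1.4). Since $\lambda=2h$, any $L>H$ is admissible for large $N$. We obtain

$$\limsup_{N\to\infty}\big|N\Phi(N^{-\beta}y_2)-N\Phi(N^{-\beta}y_1)-G(y_2)+G(y_1)\big|\le C_*H(y_2-y_1). \tag{4.6}$$

Let $\omega(z)=z^{-1-\gamma}\Phi(z)$. Both $\omega$ and $z\omega'(z)$ are bounded near zero. So, for any $y>0$, the function $\omega$ has the same limit points along $z=N^{-\beta}y$ as it has for $z\to0+$. By (4.6) with $y_1=0$, they all lie within $C_*Hy^{-\gamma}$ of $y^{-1-\gamma}G(y)$. Letting $y\to\infty$ shows that there is only one limit point. This is (4.4).

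Now put $\Delta(u)=W_a(u)-\alpha_+u^{1+\gamma}/(1+\gamma)$ and

$$\Psi(y)=G(y)-\frac{\alpha_+y^{1+\gamma}}{1+\gamma}=\frac{2(1+\gamma)}{y^{1+\gamma}}\int_0^y\Delta(u)u^\gamma\,du.$$

By (4.4) and (4.6), $\Psi$ is Lipschitz with constant $C_*H$, and $\Psi(0)=0$. Differentiation gives

$$\Delta(y)=\frac{\Psi(y)}2+\frac{y\Psi'(y)}{2(1+\gamma)}.$$

Hence $|\Delta(y)|\le C_*Hy$. The theorem is proved.

**Remark 4.1.** The factor $\ell$ in Theorem 3.1 cannot be omitted. For small $\varepsilon>0$ the function $a(u)=(c_0+c_1)/2+\varepsilon\sin\ln|u|$ satisfies (3.1). But $W_a(u)/u^{1+\gamma}$ has no limit as $u\to\infty$. By (4.5), this density cannot arise under Condition A with $H<\infty$.

It remains to decide whether new limits occur at the exponent $h$ itself. The construction of Section 3 does not settle this, because it needs $m_j\to\infty$.

**Theorem 4.2.** Let $\theta=1/2$ and $0<\gamma\le1$. There is an urn function with property (a) of Theorem 3.1, Hölder continuous with exponent $h$ on $[0,1]$, for which $U_n$ has a limit density that is not a KP density. The constant $H$ can be made arbitrarily small.

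**Proof.** Take smooth functions $w_0,w_1$ with values in $[0,1]$. Let $w_0$ have support in $(-1/2,1/2)$ with $w_0(0)=1$, and let $w_1\not\equiv0$ have support in $(1/2,1)$. For $M\ge1$ put

$$\Lambda_M(z)=\sum_{r/m\ \text{reduced}}w_1(m/M)\,w_0\big(M^2(z-r/m)\big).$$

The fractions involved are more than $M^{-2}$ apart, so the terms have disjoint supports. Thus $\Lambda_M$ has period one, and

$$0\le\Lambda_M\le1,\qquad|\partial_z\Lambda_M|\le CM^2,\qquad|\partial_M\Lambda_M|\le C/M. \tag{4.7}$$

Let $0<\varepsilon\le c_1-c_0$. Put $A(x)=c_0$ for $x\le1/2$, and

$$A(x)=c_0+\varepsilon\Lambda_{M(x)}\Big(\frac x{2x-1}\Big),\qquad M(x)=(x-1/2)^{-\gamma},\qquad x>1/2.$$

Obtain $f$ from $A$ as in Section 3. By (4.7), $|A'(x)|\le C|x-1/2|^{-2-2\gamma}$. This is (3.4) with $m_j=1$, so (3.5) shows that $f$ is Hölder continuous with exponent $h$. The perturbation is linear in $\varepsilon$, and the unperturbed function has $H=0$. Hence $H\le C\varepsilon$.

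We must verify (2.3). For $x=k/n>1/2$ and $j=2k-n$,

$$\frac x{2x-1}=\frac kj,\qquad\frac j{M(x)}=2u_{n,k}^{1+\gamma}. \tag{4.8}$$

So consider the means $S_M(j)=j^{-1}\sum_{k\bmod j}\Lambda_M(k/j)$. Grouping the terms according to $i=km-rj$ gives

$$S_M(j)=\frac1j\sum_m\sum_{i\in\mathbf Z}w_1\Big(\frac mM\Big)w_0\Big(\frac{iM^2}{jm}\Big)L_i(j,m).$$

Here $L_i(j,m)$ counts the residues $r$ modulo $m$ with $\gcd(r,m)=1$ and $rj\equiv-i\pmod m$. If $j/M$ is bounded, only a bounded number of values of $i$ contribute.

Clearly $L_0(j,m)=\varphi(m)\chi\{m\mid j\}$. For $i\ne0$, removing the coprimality condition by Möbius inversion gives

$$L_i(j,m)=\sum_{e,e'\ge1:\ ee'\mid i}\mu(e)\,e'\,\chi\{e\mid m,\ \gcd(j,m/e)=e'\}.$$

The pairs in this indicator are $(e'j',ee'm')$ with $\gcd(j',m')=1$. They have density $6/(\pi^2ee'^2)$ in dilates of any fixed rectangle. So the mean value of $L_i$ in such dilates tends to

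$$\frac6{\pi^2}\sum_{ee'\mid i}\frac{\mu(e)}{ee'}=\frac6{\pi^2}.$$

It follows that, for $0<v_1<v_2$,

$$\frac1M\sum_{v_1M\le j<v_2M}S_M(j)\to\int_{v_1}^{v_2}\Theta(v)\,dv\qquad\text{as }M\to\infty, \tag{4.9}$$

where

$$\Theta(v)=\frac6{\pi^2}\Big[\sum_{d\ge1}\frac{w_1(v/d)}{d^2}+\frac1v\sum_{i\ne0}\int w_1(s)\,w_0\Big(\frac i{vs}\Big)ds\Big].$$

The first sum comes from $i=0$ and $j=dm$. Since $0\le S_M\le1$, the convergence in (4.9) is locally uniform in $v_1,v_2$. The function $\Theta$ is continuous, vanishes on $(0,1/2]$, and is positive wherever $w_1$ is. Put

$$a(u)=c_0\quad(u\le0),\qquad a(u)=c_0+\varepsilon\Theta(2u^{1+\gamma})\quad(u>0).$$

It suffices to check (2.3) for compact intervals $I\subset(0,\infty)$. Use the coordinates $(n,j)$, where $j\equiv n\pmod2$. Up to a fraction $O(\delta)$, the region of summation is a union of disjoint rectangles with sides $\delta N^{2\lambda}$ and $\delta N^\lambda$.

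On each rectangle $M(k/n)=M(1+O(\delta))$ for a constant $M$ of order $N^\lambda$. By (4.7), we may replace $M(k/n)$ by $M$ with error $O(\delta)$. For fixed $j$, the index $k$ runs through about $\delta N^{2\lambda}/2$ consecutive integers. Since $j=O(N^\lambda)$, the number of complete periods modulo $j$ tends to infinity.

Thus the mean of $\Lambda_M(k/j)$ over the rectangle is the mean of $S_M(j)$, up to $o(1)$. By (4.9), this is the mean of $\Theta(j/M)$, up to $o(1)$. Use (4.8), let $N\to\infty$, and then let $\delta\to0$. The mean of $A(k/n)-a(u_{n,k})$ over the region tends to zero, which gives (2.3).

By Theorem 2.1 the limit density is $\rho_a$. Since $a$ is not constant on $(0,\infty)$, it is not a KP density. The theorem is proved.

**Remark 4.2.** By Theorem 4.1, this example satisfies (4.4), which is the integrated form of (1.3). So in the limit theorems of [9] hypothesis (1.3) cannot be replaced by its integrated form, even for Hölder continuous urn functions satisfying (1.4).

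## 5 CONCLUSIONS

Under Condition A and with the normalization $n^{1/(1+\gamma)}$, the possible limits depend on the modulus of continuity of the urn function as follows, where $h=\gamma/(2+2\gamma)$.

| Modulus of continuity | Limit densities, when a limit exists |
|---|---|
| $o(\delta^h)$ | Only KP densities |
| $O(\delta^h)$ | KP densities up to a factor $e^{O(1+\lvert u\rvert)}$; for $\theta=1/2$ new ones occur |
| $O(\delta^h\ell(\delta))$ with $\ell(\delta)\uparrow\infty$ as $\delta\downarrow0$, or no restriction | Exactly the $\rho_a$ with $c_0\le\mathcal M^{-1}a\le c_1$ |

In the market model, the order of the feedback fixes the scale of the fluctuations but leaves a whole function free in their shape. If the choice probability is Hölder continuous with an exponent above $1/4$, only the two constants $\alpha_\pm$ remain. The constructions rely on the proportions in an urn being fractions, and we make no corresponding claim for stochastic approximation with continuously distributed noise.
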